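# The price of a pointwise oracle inequality for rotated kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenshluger and Lepski (2008) proved a pointwise oracle inequality for kernel estimators with arbitrary bandwidths and orientation in Gaussian white noise. We ask whether an estimator obeying this inequality can be minimax on isotropic Besov balls $B^s_{p,\infty}$, $s>d/p$, in dimension $d\ge2$. Both properties are understood up to arbitrarily small powers of the noise level. For smooth kernels, the answer is positive for all such balls and all $\mathbb L_r$-risks, $1\le p,r<\infty$, if and only if $d\le3$. For smooth kernels and $p=1$ we find the exact price in every dimension: the minimax exponent $\tau$ becomes $\min\{\tau,1-(d-1)/(2s)\}$. The Goldenshluger–Lepski rule itself loses a power of the noise level for every $d\geq 2$ when $p<d$ and $r<2(s+1-d/p)+d$. This disproves part 3 of their Theorem 5.

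## 1. Introduction

We observe
$$Y(dt)=F(t)\,dt+\varepsilon W(dt),\qquad t\in\mathbb R^d,\quad d\ge2,$$
and estimate $F$ on $\mathcal D_0=[-1/2,1/2]^d$. Fix a Lipschitz function $G$ on $\mathbb R^d$, supported in $[-1/2,1/2]^d$, with $\int G=1$. For $\mu=(h,E)$ in $\Theta=[\varepsilon^2,1/2]^d\times O(d)$ put
$$K_\mu(t)=V_\mu^{-1}G\big(\operatorname{diag}(h)^{-1}E^Tt\big),\qquad V_\mu=h_1\cdots h_d .$$
The kernel $K_\mu$ is supported in a box $R_\mu$ with sides $h_1,\dots,h_d$ and orientation $E$.

Goldenshluger and Lepski (2008), cited below as GL, select $\mu$ from the data at each point $x$. Their Theorem 1 gives the local inequality
$$\{\mathbb E_F|\hat F(x)-F(x)|^r\}^{1/r}\le C\,\mathcal U_F(x),\tag{1}$$
where $\mathcal U_F(x)$ balances an integrated bias against the stochastic error. Inequality (1) yields pointwise adaptation to an unknown index and to unknown anisotropic smoothness. Part 3 of their Theorem 5, whose proof is omitted, states that the same estimator is minimax up to logarithms on isotropic Besov balls. On these balls the minimax $\mathbb L_r$-risk is $\varepsilon^{\tau+o(1)}$, with
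$$\tau=\min\Big\{\frac{2s}{2s+d},\ \frac{s-d/p+d/r}{s-d/p+d/2}\Big\}.\tag{2}$$

*Objective of the paper.* We study how accurate an estimator can be on Besov balls if it satisfies (1), with $C$ relaxed to a small power of $1/\varepsilon$. Throughout, $1\le p,r<\infty$ and $s>d/p$.

(i) For $d\ge4$ there are Besov balls on which *every* such estimator loses a power of $\varepsilon$.

(ii) For smooth $G$ we construct such an estimator that loses only an arbitrarily small power if $sp\ge d(d-1)/2$. This covers all balls when $d\le3$. For $p=1$ the estimator has the best possible exponent for all $d$, $s$ and $r$.

(iii) The GL rule loses a power even for $d=2,3$, whenever $p<d$ and $r<2(s+1-d/p)+d$.

For example, smooth $G$, $p=1$, $s=d+1$ and $r=2$ give the following exponents of $\varepsilon$.

| $d$ | minimax | best subject to (1) | GL rule, at most |
|---|---|---|---|
| 2 | 3/4 | 3/4 | 2/3 |
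| 3 | 8/11 | 8/11 | 4/7 |
| 4 | 5/7 | 7/10 | 1/2 |
| 10 | 11/16 | 13/22 | 2/7 |

Section 2 fixes the definitions. Section 3 states the results and relates them to earlier work, and Section 4 describes the new estimator. The theorems are proved in Sections 5 and 6, and the lemmas in the Appendix.

## 2. Preliminaries

We write $n=d-1$ and $KF(x)=\int K(t)F(x+t)\,dt$. Constants $C,c>0$ do not depend on $\varepsilon$, $F$ or $x$, and $\varepsilon$ is always small enough. Let $\mathbb F$ be the set of continuous functions with $\|F\|_\infty\le1$. We fix a smooth radial function $0\le\phi\le1$ that equals one for $|t|\le1/2$ and vanishes for $|t|\ge1$.

*The local inequality.* The integrated bias of GL, and the majorant used in their Theorem 5, are
$$\tilde B_\mu(x)=|K_\mu F(x)-F(x)|\vee\sup_{\nu\in\Theta}|K_\nu(K_\mu F-F)(x)|,\qquad q(V)=\varkappa\,\varepsilon\sqrt{\ln(e/\varepsilon)/V},$$
where $\varkappa>0$ is a constant. Their bound $\mathcal U_F(x)$ is the infimum of $q(V)$ over the $V\in[\varepsilon^{2d},2^{-d}]$ such that
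$$\text{for each }V'\in[\varepsilon^{2d},V]\text{ some }\mu\in\Theta\text{ has }V_\mu=V'\text{ and }\tilde B_\mu(x)\le q(V')/4.\tag{3}$$

**Definition 1.** For $\eta>0$, let $\mathcal A_\varepsilon(\eta)$ be the set of estimators $\tilde F$ such that
$$\{\mathbb E_F|\tilde F(x)-F(x)|^r\}^{1/r}\le\varepsilon^{-\eta}\,\mathcal U_F(x)\qquad\forall F\in\mathbb F,\ \forall x\in\mathcal D_0 .$$

*Besov balls.* Let $\mathbb B$ consist of the $F\in\mathbb F$ with $\|F\|_p\le1$ and $\|\Delta_t^{\lceil s\rceil+1}F\|_p\le|t|^s$ for all $t\in\mathbb R^d$. Here $\Delta_t$ is the difference operator and the norms are taken over $\mathbb R^d$. This set is contained in the ball $\mathbb B^s_{p,\infty}(d,1)$ of GL. Put
$$\mathcal R(\tilde F)=\sup_{F\in\mathbb B}\Big\{\mathbb E_F\int_{\mathcal D_0}|\tilde F-F|^r\Big\}^{1/r},\qquad \mathcal R^*_\varepsilon(\eta)=\inf_{\tilde F\in\mathcal A_\varepsilon(\eta)}\mathcal R(\tilde F).$$

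We use two known facts. First, the unconstrained infimum of $\mathcal R$ is $\varepsilon^\tau$ up to logarithms (Delyon and Juditsky (1996); see also Section 4.4 of GL).

Second, fix an integer $N>s$ and let
$$\omega_w(y)=\inf_{\deg P\le N}\ \sup_{|z-y|\le2\sqrt d\,w}|F(z)-P(z)|,$$
the infimum being over polynomials. Since $s>d/p$, we have $\|\omega_w\|_p\le Cw^s$ for $F\in\mathbb B$ and $w\le1$ (Triebel (1992), Theorem 3.5.1). On a cube $I$ of side $w$ we have $\sup_I\omega_w\le\inf_I\omega_{2w}$. Summing over a grid of such cubes gives, for $w\le 1/2$,
$$\sum_I|I|\sup_I\omega_w^p\le Cw^{sp},\qquad\|\omega_w\|_\infty\le Cw^{s-d/p}.\tag{4}$$

*The GL rule.* Let $\hat F_\mu=K_\mu F+\varepsilon\xi_\mu$ and $\hat F_{\mu,\nu}=K_\mu K_\nu F+\varepsilon\xi_{\mu,\nu}$ be the linear estimators with kernels $K_\mu$ and $K_\mu*K_\nu$. At the point $x$ set
$$\Psi(\mu)=\sup_{\nu:V_\nu\le V_\mu}\{|\hat F_{\mu,\nu}-\hat F_\nu|-q(V_\nu)/2\}+q(V_\mu).$$
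Then $\hat F_{\rm GL}(x)=\hat F_{\hat\mu}(x)$, where $\hat\mu$ is any measurable choice with $\Psi(\hat\mu)\le\inf\Psi+q(2^{-d})/4$.

The Gaussian process $V_\nu^{1/2}(\xi_{\mu,\nu}-\xi_\nu)$ has bounded variance and is $\varepsilon^{-C}$-Lipschitz in mean square. By the inequalities of Dudley and Borell, with probability tending to one,
$$|\xi_{\mu,\nu}-\xi_\nu|\le C(d,G)\sqrt{\ln(e/\varepsilon)/V_\nu}\qquad\forall\mu,\nu\in\Theta.\tag{5}$$
When studying $\hat F_{\rm GL}$ we assume that $q$ does majorize the noise.

**(Q)** *For each deterministic $\mu=\mu_\varepsilon$ with $V_\mu\to0$, with probability tending to one, $\varepsilon|\xi_{\mu,\nu}-\xi_\nu|\le q(V_\nu)/2$ for all $\nu$ with $V_\nu\le V_\mu$.*

By (5), this holds for all large $\varkappa$. By Lemma A.2 of GL, it also holds whenever $q/\varepsilon$ dominates their general majorant (21).

*Averages along rays.* Let $f^*(x)=\sup_{|e|=1,\,l>0}l^{-1}\int_0^l|f(x+te)|\,dt$.

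**Lemma 1.** *For continuous $f$ and all $\nu\in\Theta$, we have $|K_\nu f(x)|\le d\|G\|_\infty f^*(x)$.*

## 3. Main results

### 3.1. Estimators satisfying the local inequality

Put
$$\gamma(u)=\frac{2u}{2u+d-1},\qquad s_1=s+1-\frac{d+1}{2p},\qquad s_2=s-\frac{d-1}{2p}.$$

**Theorem 1.** *There are $\eta_0,C>0$, depending only on $d,s,p$, such that for $0<\eta\le\eta_0$ and all small $\varepsilon$,*
$$\mathcal R^*_\varepsilon(\eta)\ge\varepsilon^{\gamma(s_1)+C\eta}.$$

**Theorem 2.** *Let $G\in C^\infty$. For every $\eta>0$ and all small $\varepsilon$,*
$$\mathcal R^*_\varepsilon(\eta)\le\varepsilon^{\min\{\tau,\gamma(s_2)\}-\eta}.$$

We say that the *constrained exponent* is $\tau^*$ if the upper and lower limits of $\ln\mathcal R^*_\varepsilon(\eta)/\ln\varepsilon$ as $\varepsilon\to0$ both tend to $\tau^*$ as $\eta\to0$.

**Corollary 1.** *Let $G\in C^\infty$.*

1. *If $sp\ge d(d-1)/2$, and in particular if $d\le3$, the constrained exponent is $\tau$.*
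2. *If $p=1$, the constrained exponent is*
$$\min\Big\{\tau,\ 1-\frac{d-1}{2s}\Big\}.$$
*For $r\le2$ it is smaller than $\tau$ exactly when $d<s<d(d-1)/2$. This interval is non-empty for every $d\ge4$.*

Indeed, $\gamma(s_2)\ge2s/(2s+d)$ if and only if $sp\ge d(d-1)/2$. For $p=1$ we have $s_1=s_2$ and $\gamma(s_1)=1-(d-1)/(2s)$.

*Remark 1.* For $r\le2$, Theorem 1 gives a polynomial loss whenever $d/p<s<d\{(d+1)/(2p)-1\}$. Such $s$ exist for every $p<(d-1)/2$. For $p>1$ and $sp<d(d-1)/2$ our two bounds need not agree, and we leave the exact exponent open in that case.

### 3.2. The GL rule

**Theorem 3.** *Assume* (Q)*, and let $s_0=s+1-d/p$. For all small $\varepsilon$,*
$$\mathcal R(\hat F_{\rm GL})\ge\frac{c}{\sqrt{\ln(1/\varepsilon)}}\Big(\varepsilon\sqrt{\ln(1/\varepsilon)}\Big)^{2s_0/(2s_0+d)}.$$

*Remark 2.* By (2), we have $2s_0/(2s_0+d)<\tau$ exactly when $p<d$ and $r<2s_0+d$. In this range part 3 of Theorem 5 of GL is false, whatever the order of $G$. Their Theorems 1 and 4 are not affected.

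### 3.3. Discussion

The derivation of global rates from local inequalities goes back to Lepski, Mammen and Spokoiny (1997). Multivariate versions with fixed coordinate axes appear in Kerkyacharian, Lepski and Picard (2001), Goldenshluger and Lepski (2014) and Lepski and Willer (2019). Theorem 4 of GL concerns isotropic kernels and controls the integrated bias by the Hardy–Littlewood maximal function. With rotations one meets a Nikodym maximal function instead. A small ball is the classical example showing that its $\mathbb L_p$-norm grows polynomially for $p<d$. Theorem 3 shows that this example damages the risk itself, and not only the bound (1).

Unknown orientation is treated by Goldenshluger and Lepski (2009), Lepski and Serdyukova (2014), Lepski and Rebelles (2020) and Serdyukova (2026). The prices found there are logarithmic. The closest precedent for Theorem 1 is Cai, Low and Zhao (2007), who build on Brown and Low (1996) to show a logarithmic conflict between local and global optimality. Our testing step is of the same kind, but here the conflict is polynomial and depends on the dimension.

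The proofs rest on one observation. A single distant spike can bias a long thin kernel, but the data reveal this, because different parts of the kernel disagree. To mislead every estimator, spikes must occur at two or more distances along the same line. About $h^{-(d-1)/2}$ spikes of width $h$ are necessary and sufficient for such lines to pass within $h$ of a substantial part of the cube.

Several tools are borrowed. The lattice in Section 5 is the classical extremal configuration for point–line incidences; see Wang and Wu (2024, Section 0.4) for its $d$-dimensional form. The pair count in Lemma 2 is a form of the bush and two-ends arguments of Bourgain (1991) and Wolff (1995). The elimination in Section 4.3 follows the idea of the halving algorithm; see Littlestone (1988).

## 4. Estimation procedure

In this section $G\in C^\infty$, $0<\eta<1/4$ and $M=\lceil\varepsilon^{-\eta}\rceil$. Fix an integer $N>\max(s,d/\eta)$, so that $M^{-N}\le\varepsilon^d$. We write $a\lessapprox b$ if $a\le M^{C}b$ for small $\varepsilon$, with an exponent $C$ depending only on $d,s,p,r$. This notation absorbs logarithms and constants that depend on $\eta$.

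### 4.1. Balancing the two ends of a needle

Let $0<w\le\ell\le1$ and $v>0$. For a unit vector $\theta$, define an outer ($i=1$) and an inner ($i=2$) part of a needle by
$$k^i_\theta(y)=\frac1{\ell w^n}\mathbf 1\big\{\ell M^{-2i}\le|y\cdot\theta|\le\ell M^{1-2i},\ \operatorname{dist}(y,\mathbb R\theta)\le\sqrt d\,w\big\}.$$
We consider sub-probability measures $P$ on the sphere that satisfy
$$P\{\theta:\sin\angle(\theta,e)\le\kappa w/\ell\}\le C\kappa^n\ell w^n/v\qquad\forall e\neq0,\ \forall\kappa\ge1.\tag{6}$$
If $k^i_\theta(y)\ne0$, then $\sin\angle(\theta,y)\le\sqrt dM^4w/\ell$. Hence (6) gives
$$\sup_y\int k^i_\theta(y)\,P(d\theta)\lessapprox1/v.\tag{7}$$
The next lemma divides each needle's weight between its two parts so that no location is used too heavily.

**Lemma 2.** *Let $X\subset\mathcal D_0$ be a Borel set and let $(P_x)_{x\in X}$ be a measurable family satisfying (6). There are Borel weights $c_1(x,\theta),c_2(x,\theta)\ge0$, with $c_1+c_2=1$, such that the average of*
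$$\Lambda(y)=\int_X\int\sum_{i=1}^2c_i(x,\theta)\,k^i_\theta(y-x)\,P_x(d\theta)\,dx$$
*over every cube of the grid of side $w$ is $\lessapprox(\min\{|X|,\ell^d\}/v)^{1/2}$. The weights can be taken from a countable family that does not depend on $X$ or $(P_x)$.*

### 4.2. Test kernels

Take distinct $\rho_0,\dots,\rho_{2N}\in[1/2,1]$. Solve the Vandermonde system $\sum_i\alpha_i\rho_i^k=\mathbf 1\{k=0\}$, $|k|\le N$, and put
$$L(t_1,t')=\sum_{i,j}\alpha_i\alpha_j\,\rho_i^{-1}\rho_j^{-n}\,G(t_1/\rho_i,t'/\rho_j).$$
Then $\int L=1$. The moments of orders $1,\dots,N$ in $t_1$ vanish for each $t'$, and those in $t'$ vanish for each $t_1$. The equations with $k<0$ give $|L(t)|\le C|t_1|^N$.

Let $L_{\theta,\ell,w}$ be $L$ rescaled to the sides $(\ell,w,\dots,w)$ and rotated, measurably in $\theta$, so that its first axis is $\theta$. For $\ell,w\in[2\varepsilon^2,1/2]$ it is a linear combination of kernels $K_\nu$, $\nu\in\Theta$, with bounded total weight.

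Let $b_\mu$ be the longest side of $R_\mu$, rounded down to a power of two. Let $P_\mu$ be the law of $Z/|Z|$, where $Z$ is uniform on $\{z\in R_\mu:|z|\ge b_\mu/4\}$. This set has volume at least $V_\mu/2$, so $P_\mu$ has density at most $Cb_\mu^d/V_\mu$ on the sphere.

A *level* is a number $v\in\{2^{-d},2^{-2d},\dots\}$ with $v\ge M\varepsilon^2$. Given a level $v$ and $\mu$ with $V_\mu\ge v$, put
$$w_j=2^{-j}v^{1/d},\qquad\ell_j=\min\{b_\mu,v/w_j^n\}\in[w_0,1/2],\qquad0\le j\le j_*,$$
where $2\varepsilon^2\le w_{j_*}<4\varepsilon^2$. Then $P_\mu$ satisfies (6) with $(\ell,w)=(\ell_j,w_j)$. This is trivial if $\ell_j=v/w_j^n$, and follows from the density bound if $\ell_j=b_\mu$.

Given weights $c_{1j}(\theta),c_{2j}(\theta)\geq 0$ with $c_{1j}+c_{2j}=1$, define
$$H=\int\Big[L_{\theta,w_0/M,w_0}+\sum_{j<j_*}\sum_{i=1}^2c_{ij}(\theta)\big(L_{\theta,\ell_jM^{1-2i},w_{j+1}}-L_{\theta,\ell_jM^{1-2i},w_j}\big)\Big]P_\mu(d\theta).\tag{8}$$
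Let $\bar k_j=\int\sum_ic_{ij}(\theta)k^i_\theta\,P_\mu(d\theta)$, where $k^i_\theta$ has the parameters $(\ell_j,w_j)$. Note that $\|\bar k_j\|_1\le C$.

**Lemma 3.** *For all weights, all $F\in\mathbb F$ and all $x$:*

(i) $|HF(x)-F(x)|\le C\ln(1/\varepsilon)\tilde B_\mu(x)+\varepsilon$;

(ii) $\|H\|_2\le M^{C_*}v^{-1/2}$, *where $C_*\ge1$ depends only on $d$;*

(iii) $(|HF(x)-F(x)|-\varepsilon)_+\lessapprox\omega_{w_0}(x)+\sum_{j<j_*}\int\bar k_j(y-x)\,\omega_{w_j}(y)\,dy$.

### 4.3. Elimination rule

By adding independent Gaussian noise, split the observation into independent copies $Y_0,\dots,Y_{M^2}$ with noise level $\varepsilon\sqrt{M^2+1}\le2M\varepsilon$. Fix $\Theta_0\subset\Theta$ of cardinality at most $\varepsilon^{-C}$ such that each $\mu\in\Theta$ has some $\mu'\in\Theta_0$ with $\|K_\mu-K_{\mu'}\|_1\le\varepsilon$ and $V_{\mu'}\ge V_\mu/2$.

*Pilot estimators.* From $Y_0$ compute two estimators and truncate both to $[-1,1]$. The first, $\hat F^0$, is any estimator with $\mathcal R(\hat F^0)\lessapprox\varepsilon^\tau$. The second is a version of the GL rule. With $t_\nu=M^2\varepsilon V_\nu^{-1/2}$, set $\hat F^1(x)=\hat F_{\check\mu}(x)$, where $\check\mu$ minimizes over $\Theta_0$ the criterion
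$$\max_{\nu\in\Theta_0}(|\hat F_{\mu,\nu}-\hat F_\nu|-t_\nu)_++t_\mu.\tag{9}$$

*Lists.* Put $D(x)=|\hat F^1(x)-\hat F^0(x)|$ and $\lambda_v=M^{C_*+2}\varepsilon v^{-1/2}$. We say that $x$ has level $v$ if $\lambda_v\le D(x)<2^{d/2}\lambda_v$. Since $D\le2$, every $x$ with $D(x)\ge\lambda_{2^{-d}}$ has a level. A point of level $v$ starts with the list $\mathcal S(x)=\{\mu\in\Theta_0:V_\mu\ge v\}$. All other points have empty lists.

*Rounds.* In round $t=1,\dots,M^2$, do the following for each level $v$.

1. Let $X_v$ be the set of $x\in\mathcal D_0$ of level $v$ whose current list is non-empty.
2. For each dyadic pair $(\ell,w)$ that can occur as $(\ell_j,w_j)$, apply Lemma 2 to $X_v$ and
$$P_x=\frac1{\#\mathcal S(x)}\sum_{\mu\in\mathcal S(x):\ \min\{b_\mu,v/w^n\}=\ell}P_\mu .$$
Take the first suitable weights in the countable family.
3. For $\mu\in\mathcal S(x)$, let $H_{x,\mu}$ be the kernel (8) in which $c_{ij}$ is the weight $c_i(x,\cdot)$ found for $(\ell_j,w_j)$.
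4. Delete $\mu$ from $\mathcal S(x)$ if $\big|\int H_{x,\mu}(y-x)Y_t(dy)-\hat F^1(x)\big|>D(x)/4$.

Finally, set $\hat F(x)=\hat F^1(x)$ if $\mathcal S(x)$ is still non-empty, and $\hat F(x)=\hat F^0(x)$ otherwise. We use jointly measurable versions of the stochastic integrals. By Jensen's inequality, averaging $\hat F$ over the added noise increases neither risk.

## 5. Proof of Theorem 1

$1^0$. *The function.* Set
$$m_0=\lceil\varepsilon^{-2\eta}\rceil,\quad m=m_0^{n+2},\quad J=m^2,\quad h=\varepsilon^{2/(2s_1+n)},\quad a=J\sqrt h,$$
$$\lambda=\varepsilon\sqrt m\,h^{-n/2}=\sqrt m\,h^{s_1}.$$
Note that $s_1>1$. Choose $\eta_0<1/4$ so small that $aJ\to0$. Write $y=(y_1,y')$ and define the spikes
$$f_{j,\mathbf u}(y)=\frac\lambda{Jh}\,\phi\Big(\frac{y-(j/J,a\mathbf u)}h\Big),\qquad j\in\mathbb Z,\ |j|>m,\ \mathbf u\in\mathbb Z^n.$$
They have disjoint supports and vanish on the slab $|y_1|\le1/m$. Let $F$ be the sum of those whose centres lie within distance $10d$ of the origin.

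There are at most $CJa^{-n}\le Ch^{-n/2}$ terms. Thus $\|\nabla^kF\|_p\le C_k\sqrt m\,J^{-1}h^{s-k}=o(h^{s-k})$ for each $k\ge0$. For $k=\lceil s\rceil+1$ this gives
$$\|\Delta^k_tF\|_p\le o(1)\,h^s\min\{1,|t|/h\}^k\le|t|^s.$$
Also $\|F\|_\infty\le h^{s_1-1}\to0$. Hence $F\in\mathbb B$.

$2^0$. *The points.* Let $k_0=\lceil\sqrt m/a\rceil$. Call $\vartheta\in(0,1)$ *good* if
$$\operatorname{dist}(k\vartheta,\mathbb Z)\ge1/(4k_0),\qquad1\le k\le k_0.\tag{10}$$
The good numbers have measure at least $1/2$. Let $X\subset\mathcal D_0$ consist of the points $x=(\vartheta/J,x')$ such that $\vartheta$ is good and
$$|x'-a(\mathbf u+\vartheta\mathbf v)|\le h/4$$
for some $\mathbf u,\mathbf v\in\mathbb Z^n$ with $|\mathbf u|\le1/(8a)$ and $|\mathbf v|\le1/(aJ)$.

There are at least $c(a^2J)^{-n}$ such pairs. By (10), the points $a(\mathbf u+\vartheta\mathbf v)$ are $a/(4k_0)$-separated, and $h=o(a/k_0)$. Therefore
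$$|X|\ge cJ^{-1}(a^2J)^{-n}h^n=cJ^{-3n-1}.\tag{11}$$

Fix $x\in X$ and its pair $(\mathbf u,\mathbf v)$. We use the affine coordinates $(y_1,z)$, where $z=y'-a\mathbf u-aJy_1\mathbf v$. The line $\{z=0\}$ has direction $e=(1,aJ\mathbf v)$, and $|z(x)|\le h/4$. The centre of every spike has $z\in a\mathbb Z^n$. Let $S$ be the sum of the spikes of $F$ whose centres have $z\ne0$.

$3^0$. *A ray from $x$ meets at most one spike of $S$.* Suppose it meets two distinct ones, with centres $(j_i/J,a\mathbf u_i)$, $i=1,2$, in the new coordinates. Then $|j_i|\le CJ$ and $|\mathbf u_i|\le C/a$.

The spikes lie in a bounded set and outside the slab, so the ray has slope $|dz/dy_1|\le Cm$. Its $z$-coordinate at $y_1=j_i/J$ is thus $a\mathbf u_i+O(mh)$. As $mh=o(a)$, we must have $j_1\ne j_2$. Collinearity with $x$ gives
$$\vartheta(\mathbf u_2-\mathbf u_1)+j_2\mathbf u_1-j_1\mathbf u_2=O(Jmh/a)=O(a/m)=o(1/k_0).$$
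Since $|\mathbf u_2-\mathbf u_1|\le k_0$, condition (10) forces $\mathbf u_1=\mathbf u_2$. The integer vector $(j_2-j_1)\mathbf u_1$ must then vanish, which contradicts $\mathbf u_1\ne0$.

Each spike is at distance at least $1/(2m)$ from $x$ and has line integrals at most $2\lambda/J$. Hence
$$S^*(x)\le C\lambda/m.\tag{12}$$

$4^0$. *The alternative.* Put
$$T(y)=\lambda\int\phi(t,\,z/h+aJt\,\mathbf v)\,dt .$$
This function is constant along $e$, is supported in $|z|\le2h$, and has $T(x)\ge\lambda/4$. Each spike centred on $\{z=0\}$ has integral $T/J$ with respect to $y_1$ at fixed $z$.

Let $0\le\chi(y_1)\le1$ be continuous, equal to one for $|y_1|\le m/J$ and to zero for $|y_1|\ge(m+1)/J$. Define $\Phi=F+\chi T$. Then $\Phi\in\mathbb F$ and
$$F(x)=0,\qquad\Phi(x)\ge\lambda/4,\qquad\|\Phi-F\|_2^2\le C\lambda^2h^n/m=C\varepsilon^2.\tag{13}$$

The integrated biases at $x$ involve only points within distance $\sqrt d$ of the origin. There we have
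$$\Phi=T+\Omega+S,\qquad\Omega=\sum_{|j|>m}f_{j,\mathbf u+j\mathbf v}-(1-\chi)T.$$
The primitive $\Pi(y_1,z)=\int_0^{y_1}\Omega(t,z)\,dt$ is supported in $\{|y_1|\ge1/m,\ |z|\le2h\}$. Outside the support of $\chi$, the two parts of $\Omega$ cancel over each full period of length $1/J$. Therefore
$$|\Pi|+h|\nabla_z\Pi|\le C\lambda/J.\tag{14}$$

$5^0$. *The integrated bias of $\Phi$.* Let $\mu$ have side $1/2$ along $e$ and all other sides equal to $w\in[\varepsilon^2,h/m_0]$. We bound the terms of
$$K_\mu\Phi-\Phi=(K_\mu T-T)+K_\mu\Omega-\Omega+K_\mu S-S .$$

Since $T$ is constant along $e$, we have $\|K_\mu T-T\|_\infty\le C\lambda w/h\le C\lambda/m_0$. Integration by parts along $e$ and (14) give $\|K_\mu\Omega\|_\infty\le C\lambda/J$.

For the third term, put $\Pi_1=\Pi/(y_1-x_1)$. The field $(y-x)\cdot\nabla$ has the same form in all affine coordinates, so
$$\Omega=(y-x)\cdot\nabla\Pi_1+\Pi_1-(z-z(x))\cdot\nabla_z\Pi_1 .$$
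By (14), the last two terms are bounded by $C\lambda m/J$. Moreover, $\|\operatorname{div}(tK_\nu(t))\|_1=\|\operatorname{div}(tG(t))\|_1$ for every $\nu$. Integrating the first term by parts, we obtain $\sup_\nu|K_\nu\Omega(x)|\le C\lambda/m$.

A unit segment parallel to $e$ meets at most $CJ$ spikes, so $|K_\mu S|\le C\lambda$. Also, $K_\mu S$ vanishes unless $z$ is within $Ch$ of $a(\mathbb Z^n\setminus\{0\})$. Consider a segment from $x$ whose $z$-projection has length $l$. It meets none of these neighbourhoods if $l<a/2$, and at most $Cl/a$ of them otherwise. Hence $(K_\mu S)^*(x)\le C\lambda h/a\le C\lambda/m$.

Finally, $\Omega$, $S$ and $K_\mu S$ vanish at $x$. With (12) and Lemma 1, these bounds show that the integrated bias of $\Phi$ satisfies $\tilde B_\mu(x)\le C\lambda/m_0$.

$6^0$. *Conclusion.* For $V=(h/m_0)^n/2$ we have $q(V)\asymp\sqrt{\ln(1/\varepsilon)}\,\lambda/m_0$. Step $5^0$ therefore verifies (3) for $V'\in[\varepsilon^{2n}/2,V]$. For smaller $V'$, (3) holds because $q(V')\to\infty$ while all integrated biases are bounded. Thus $\varepsilon^{-\eta}\mathcal U_\Phi(x)=o(\lambda)$, uniformly in $x\in X$.

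Let $\tilde F\in\mathcal A_\varepsilon(\eta)$ and $A=\{\tilde F(x)\ge\lambda/8\}$. Markov's inequality gives $\mathbb P_\Phi(A)\ge1/2$. By the Cauchy–Schwarz inequality and (13),
$$\mathbb P_F(A)\ge\mathbb P_\Phi(A)^2\exp\{-\|\Phi-F\|_2^2/\varepsilon^2\}\ge c.$$
The function $F$ does not depend on $x$. Integrating over $X$ and using (11), we get
$$\mathcal R(\tilde F)\ge c\lambda|X|\ge c\,\varepsilon^{\gamma(s_1)}J^{-3n-1}\ge\varepsilon^{\gamma(s_1)+C\eta}.\qquad\square$$

## 6. Proofs of Theorems 2 and 3

### 6.1. Proof of Theorem 2

We show that the estimator of Section 4 has pointwise risk $\lessapprox\mathcal U_F(x)$ and that $\mathcal R(\hat F)\lessapprox\varepsilon^{\min\{\tau,\gamma(s_2)\}}$. Replacing $\eta$ by a small multiple of itself then proves the theorem.

$1^0$. *The noise.* Call $x$ *regular* if both of the following hold:

- the stochastic terms of $\hat F_\nu(x)$ and $\hat F_{\mu,\nu}(x)-\hat F_\nu(x)$ are at most $t_\nu$ in absolute value for all $\mu,\nu\in\Theta_0$;
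- if $x$ has level $v$, the stochastic term of every test made at $x$ is at most $\lambda_v/16$ in absolute value.

There are at most $\varepsilon^{-C}$ such terms. Given the earlier samples, each is a centred Gaussian variable whose standard deviation is at most $C/M$ times its bound; for the tests this is Lemma 3(ii). So $x$ fails to be regular with probability at most $\varepsilon^{-C}e^{-cM^2}$. This is below every power of $\varepsilon$, and all errors are bounded by $2$.

$2^0$. *The local inequality.* Let $F\in\mathbb F$ and let $\mu_*$ attain
$$U=\min_{\mu\in\Theta_0}\{\tilde B_\mu(x)+\varepsilon V_\mu^{-1/2}\}.$$
By (3) and the choice of $\Theta_0$, we have $U\le C\,\mathcal U_F(x)$.

Let $x$ be regular. Since $\hat F_{\mu,\nu}=\hat F_{\nu,\mu}$, the difference $|\hat F_{\check\mu}-\hat F_{\mu_*}|$ is at most the sum of the criteria (9) at $\check\mu$ and $\mu_*$. Each is at most $\tilde B_{\mu_*}(x)+t_{\mu_*}$. Hence $|\hat F^1(x)-F(x)|\le3M^2U$.

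If $D(x)<M^{C_*+3}U$, both possible outputs have error $\lessapprox U$. Otherwise $x$ has a level $v\le V_{\mu_*}$, so $\mu_*$ is on the initial list. By Lemma 3(i), in every round its test statistic differs from $\hat F^1(x)$ by at most
$$\lambda_v/16+C\ln(1/\varepsilon)U+\varepsilon+3M^2U\le D(x)/4.$$
Thus $\mu_*$ is never deleted and $\hat F(x)=\hat F^1(x)$. This proves the local inequality.

$3^0$. *One round.* From now on $F\in\mathbb B$. Fix a level $v$. Let $Z_v$ be the set of points of that level which are not regular or have $|\hat F^0-F|\ge\lambda_v/4$. At the other points of level $v$ we have $|\hat F^1-F|\ge3D/4$. There, a parameter $\mu$ can survive a round only if
$$|H_{x,\mu}F(x)-F(x)|-\varepsilon\ge\lambda_v/4.\tag{15}$$

Let $\Lambda_{\ell,w}$ be the function of Lemma 2 for the pair $(\ell,w)$ in this round. Apply Lemma 3(iii) and Jensen's inequality, followed by Lemma 2, (4) and $\ell\le v/w^n$. This gives
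$$\begin{aligned}\int_{X_v}\frac1{\#\mathcal S(x)}\sum_{\mu\in\mathcal S(x)}(|H_{x,\mu}F(x)-F(x)|-\varepsilon)_+^p\,dx&\lessapprox\|\omega_{w_0}\|_p^p+\sum_{\ell,w}\int\Lambda_{\ell,w}\,\omega_w^p\\&\lessapprox\Gamma(|X_v|),\end{aligned}\tag{16}$$
where
$$\Gamma(u)=v^{sp/d}+\sup_{0<w\le v^{1/d}}w^{sp}\big(\min\{u,(v/w^n)^d\}/v\big)^{1/2}.$$
By (15) and (16), the points of $X_v\setminus Z_v$ at which more than half of the list survives the round have measure $\lessapprox\lambda_v^{-p}\,\Gamma(|X_v|)$.

$4^0$. *All rounds.* Let $X_v^\infty$ be the set $X_v$ after the last round. We claim that either $|X_v^\infty|\le4|Z_v|$, or
$$|X_v^\infty|\le u\quad\text{for some }u\in[v,1]\text{ with }u\lambda_v^p\lessapprox\Gamma(u).\tag{17}$$

Suppose that $|X_v^\infty|>4|Z_v|$. Then (15) holds somewhere, so Lemma 3(iii) and the second part of (4) give $\lambda_v\lessapprox v^{s/d-1/p}$. If $|X_v^\infty|\le v$, this proves (17) with $u=v$.

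Otherwise $|X_v^\infty|>v>2^{-M}$. Divide the rounds into $M$ blocks of $M$ rounds. Some block starts with $X_v=X$ and ends with $X_v=X'$, where $|X'|\ge|X|/2$. Then $|X'\setminus Z_v|\ge|X|/4$. Since $2^M>\#\Theta_0$, every point of $X'$ keeps more than half of its list in some round of the block. Step $3^0$ and the monotonicity of $\Gamma$ give (17) with $u=|X|$.

$5^0$. *The exponent.* Write $u=v^\alpha$ in (17), with $0\le\alpha\le1$. The expression under the supremum in $\Gamma(u)$ increases up to $w=(vu^{-1/d})^{1/n}$. From there to $w=v^{1/d}$ it is a multiple of a power of $w$. Hence
$$\Gamma(u)\le2v^{sp/d}+v^{(1-\alpha/d)sp/n-(1-\alpha)/2}.$$
So (17) implies $\varepsilon\lessapprox v^{g(\alpha)}$ for one of the two affine functions
$$g_1(\alpha)=\frac12+\frac sd-\frac\alpha p,\qquad g_2(\alpha)=\frac12+\Big(1-\frac\alpha d\Big)\frac sn-\frac{1+\alpha}{2p}.$$
Here $g_2(0)=1/2+s_2/n$ and $g_2(1)=g_1(1)$, so both functions exceed $1/2$ on $[0,1]$. It follows that
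$$\lambda_vu^{1/r}\lessapprox\varepsilon\, v^{\alpha/r-1/2}\lessapprox\varepsilon^{1-(1/2-\alpha/r)_+/g(\alpha)}.$$

The ratio $(1/2-\alpha/r)/g(\alpha)$ is monotone, so its maximum is at an endpoint. At $\alpha=0$, one minus this ratio is $2s/(2s+d)$ for $g_1$ and $\gamma(s_2)$ for $g_2$. At $\alpha=1$ it is the second term in (2). Therefore $\lambda_vu^{1/r}\lessapprox\varepsilon^{\min\{\tau,\gamma(s_2)\}}$.

By construction,
$$|\hat F-F|\le|\hat F^0-F|+2^{d/2}\sum_v\lambda_v\mathbf 1_{X_v^\infty}.$$
There are $O(\ln(1/\varepsilon))$ levels, and the sets $X_v^\infty$ are disjoint. By step $1^0$,
$$\mathbb E_F\sum_v\lambda_v^r|Z_v|\le4^r\mathcal R(\hat F^0)^r+\varepsilon^r.$$
Together with step $4^0$, these bounds give $\mathcal R(\hat F)\lessapprox\varepsilon^{\min\{\tau,\gamma(s_2)\}}$. $\square$

### 6.2. Proof of Theorem 3

$1^0$. *The function.* Let $G_1(t)=\int G(t,t')\,dt'$ and choose $t_0\ne0$ with $G_1(t_0)\ne0$. Put $z_i=|t_0|e_i/4$, $i=1,2$, where $e_1,e_2$ are coordinate vectors. Define
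$$F(y)=\frac\lambda h\sum_{i=1}^2\phi\Big(\frac{y-z_i}h\Big),\qquad\lambda=c_0h^{s_0}.$$
For a small constant $c_0$ and all small $h$, we have $F\in\mathbb B$. Let $\beta\in(0,1)$ be a small constant, chosen in step $3^0$, and define $h$ by $q((\beta h)^d)=\beta\lambda$. Then
$$h\asymp\big(\varepsilon\sqrt{\ln(1/\varepsilon)}\big)^{2/(2s_0+d)}.\tag{18}$$
Fix $x$ with $|x|\le|t_0|/40$. The constants $C,C_1,C_2,c_1$ below do not depend on $\beta$.

$2^0$. *The selected volume is not small.* Let $\mu_0$ have all sides equal to $\beta h$. Its bias is at most $C\beta\lambda/h$ and is supported within $Ch$ of $\{z_1,z_2\}$. Lemma 1 gives $\tilde B_{\mu_0}(x)\le C\beta\lambda$. By (Q), with probability tending to one,
$$q(V_{\hat\mu})/2\le\Psi(\hat\mu)\le\Psi(\mu_0)+q(2^{-d})/4\le C_1\beta\lambda.\tag{19}$$
In particular, $V_{\hat\mu}\ge(\beta h)^d/(2C_1)^2$. We work on the event where (5) and (19) hold.

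$3^0$. *No selected side is long.* Let $b$ be the longest side of $\hat\mu$. For at least one $i$, the line through $x$ and $z_i$ makes an angle at least $c$ with that side.

Let $\nu$ have first axis in the direction $\operatorname{sign}(t_0)(z_i-x)$ and first side $|z_i-x|/|t_0|\in[1/5,1/3]$. Give its other sides the common value $w$ for which $V_\nu=\min\{V_{\hat\mu},h^d\}$. Then $w\asymp h^{d/n}$, so $\nu\in\Theta$ and $w=o(h)$. The axis of $\nu$ crosses the centre of the $i$th spike where the marginal kernel equals $G_1(t_0)$, and it misses the other spike. Thus $|K_\nu F(x)|\ge2c_1\lambda$ for some $c_1>0$.

Each $|K_\mu|$ is at most $C$ times the uniform density on $R_\mu$, which is the convolution of the uniform laws on the $d$ axes of the box. The integral of $F$ over any two-dimensional plane is at most $C\lambda h$. Integrating first along the first axis of $\nu$ and the longest axis of $\hat\mu$, we get $|K_\nu K_{\hat\mu}F(x)|\le C\lambda h/b$.

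If $b\ge C_2h$, with $C_2$ large, these two bounds together with (5) and (19) give
$$\Psi(\hat\mu)\ge c_1\lambda-Cq(V_\nu)\ge(c_1-C\beta)\lambda.$$
For small $\beta$ this contradicts (19). Fix such a $\beta$. In view of step $2^0$, with probability tending to one all sides of $\hat\mu$ lie in $[c_2h,C_2h]$, for some $c_2>0$.

$4^0$. *The noise cannot be avoided.* Let $A$ be the event that $\xi_\mu(x)\ge h^{-d/2}$ for *all* $\mu$ with sides in $[c_2h,C_2h]$. By scaling, its probability equals that of the corresponding event for $h=1$.

For $h=1$ the process $\xi_\mu$ is almost surely bounded, so $\inf_\mu\xi_\mu\ge-T$ with positive probability for some constant $T$. Shift the noise by $T+1$ times the indicator of a ball that contains all the supports. This adds $T+1$ to every $\xi_\mu$ and, by the Cameron–Martin theorem, gives an equivalent measure. Hence $\mathbb P(A)\ge c>0$.

On the intersection of $A$ with the event of step $3^0$, we have $K_{\hat\mu}F(x)=F(x)=0$ and so $\hat F_{\rm GL}(x)-F(x)\ge\varepsilon h^{-d/2}$. All probability bounds are uniform in $x$. Integration over $x$ gives $\mathcal R(\hat F_{\rm GL})\ge c\varepsilon h^{-d/2}$, and (18) completes the proof. $\square$

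## Appendix

**Proof of Lemma 1.** Let $\varrho(e)$ be the distance from the origin to the boundary of $R_\nu$ in the direction $e$. In polar coordinates,
$$\int_{R_\nu}|f(x+t)|\,dt\le f^*(x)\int_{\mathbb S^{d-1}}\varrho(e)^d\,de=d\,V_\nu f^*(x).$$
It remains to use $|K_\nu|\le\|G\|_\infty/V_\nu$. $\square$

**Proof of Lemma 2.** We may assume that $|X|>0$. Suppose that $k^1_\theta(y-x)k^2_\theta(z-x)\ne0$. Then $|(y-z)\cdot\theta|\ge\ell M^{-2}/2$ and $\operatorname{dist}(y-z,\mathbb R\theta)\le2\sqrt d\,w$, so $\sin\angle(\theta,y-z)\le CM^2w/\ell$. It follows that $x$ lies within $C\ell$ of $z$ and within $CM^2w$ of the line through $y$ and $z$. These points $x$ form a set of measure $\lessapprox\ell w^n$. Using $k^2_\theta\le(\ell w^n)^{-1}$ and (7), we obtain
$$\int_X\int k^1_\theta(y-x)k^2_\theta(z-x)\,P_x(d\theta)\,dx\lessapprox1/v\qquad\forall y,z.\tag{20}$$

For a probability measure $\pi$ on $\mathbb R^d$, let $a_i(x,\theta)=\int k^i_\theta(y-x)\,\pi(dy)$. Let $Q$ be a cube of side $\ell$ and $Q^+$ its $C\ell$-neighbourhood. By the inequality $a_1\wedge a_2\le\sqrt{a_1a_2}$, the Cauchy–Schwarz inequality and (20),
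$$\int_{X\cap Q}\int(a_1\wedge a_2)\,P_x(d\theta)\,dx\lessapprox(|X\cap Q|/v)^{1/2}\,\pi(Q^+).$$
Summing over a grid of cubes $Q$ gives
$$\int_X\int(a_1\wedge a_2)\,P_x(d\theta)\,dx\le B:=M^C(\min\{|X|,\ell^d\}/v)^{1/2}.\tag{21}$$

Only finitely many grid cubes $I$ of side $w$ can meet the support of $\Lambda$. For weights $c$, let $\Lambda_I(c)$ be the average of $\Lambda$ over $I$. Given a rational probability vector $(\pi_I)$, spread the mass $\pi_I$ uniformly over $I$. Let $c^\pi$ put weight one on the first index that minimizes $a_i(x,\theta)$. Then (21) reads $\sum_I\pi_I\Lambda_I(c^\pi)\le B$.

Suppose that the convex hull of the vectors $(\Lambda_I(c^\pi))_I$ misses the open set $\{\max_I\Lambda_I<2B\}$. By separation, some probability vector $\pi$ satisfies $\sum_I\pi_I\Lambda_I\ge2B$ on the hull. The hull is bounded, so a nearby rational $\pi'$ has $\sum_I\pi'_I\Lambda_I(c^{\pi'})>B$, a contradiction.

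Thus some convex combination of the $c^\pi$ has all averages below $2B$. By openness, its coefficients can be taken rational. These combinations form the required countable family. $\square$

**Proof of Lemma 3.** All lengths and widths in (8) lie in $[2\varepsilon^2,1/2]$.

(i) Let $f=K_\mu F$. For $\theta$ in the support of $P_\mu$ we have $b_\mu\theta/4\in R_\mu$, so $\|\partial_\theta^Nf\|_\infty\le Cb_\mu^{-N}$. Every length $l$ in (8) is at most $b_\mu/M$. Taylor's formula and the vanishing moments in $t_1$ give
$$L_{\theta,l,w}f(x)=L_{\theta,0,w}f(x)+O(M^{-N}),$$
where $L_{\theta,0,w}f$ denotes the limit as $l\to0$. Since $c_{1j}+c_{2j}=1$, the integrand in (8), applied to $f$, telescopes to $L_{\theta,0,w_{j_*}}f(x)+O(j_*M^{-N})$.

All sides of $R_\mu$ are at least $V_\mu\ge M\varepsilon^2$. The vanishing moments in $t'$ therefore give $L_{\theta,0,w_{j_*}}f(x)=f(x)+O(M^{-N})$. Hence $|Hf(x)-f(x)|\le\varepsilon$.

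Finally, $H$ is a signed mixture of kernels $K_\nu$ with total weight at most $Cj_*$. So $|H(f-F)(x)|\le Cj_*\tilde B_\mu(x)$. Since also $|f(x)-F(x)|\le\tilde B_\mu(x)$, statement (i) follows.

(ii) The first term of (8) has norm at most $C(M/v)^{1/2}$. Split each of the other kernels according to whether $|t_1|\ge1/M$ before rescaling. The part with $|t_1|<1/M$ has $\mathbb L_2$-norm at most $CM^{-N}\varepsilon^{-d}\le C$, because $|L|\le C|t_1|^N$. The remaining part is bounded pointwise by $CM^3k^i_\theta$. By (7),
$$\|\bar k_j\|_2^2\le\|\bar k_j\|_1\|\bar k_j\|_\infty\lessapprox1/v,$$
with an exponent of $M$ that depends only on $d$. Summation over $j$ proves (ii).

(iii) The first kernel in (8) reproduces polynomials of degree $N$, so its bias at $x$ is at most $C\omega_{w_0}(x)$.

Consider the difference with indices $i,j$. Fix $t_1$ and put $z=x+\ell_jM^{1-2i}t_1\theta$. The integral over $t'$ of this difference annihilates polynomials of degree $N$. Applied to $F$, it is therefore at most $C|t_1|^N\omega_{w_j}(y)$ for every $y$ with $|y-z|\le\sqrt d\,w_j$.

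The range $|t_1|<1/M$ contributes at most $CM^{-N}$. On the remaining range, average over $y$ in the disc of radius $\sqrt d\,w_j$ centred at $z$ and orthogonal to $\theta$. This bounds the contribution by $CM^3\int k^i_\theta(y-x)\,\omega_{w_j}(y)\,dy$. Multiply by the weights, integrate in $\theta$ and sum over $i,j$. Since $Cj_*M^{-N}\le\varepsilon$, this proves (iii). $\square$
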